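\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Random CSP Hypothesis}
\newcommand{\OS}{\textsc{OnlineSearch}\xspace}
\newcommand{\ltos}{\textsc{LearnToSearch}\xspace}
\newcommand{\pdbl}{\textsc{Predict-and-Double}\xspace}
\newcommand{\comp}{\textsc{cr}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Power of Efficient Regression\\ for Learning-Augmented Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regression approach of Anand, Ge, Kumar, and Panigrahi trains a predictor of the optimal cost on a loss function modeled on the competitive ratio. If the best predictor in the class has error $\Delta$, it gives a ratio of $1+O(\Delta)$ for online search. However, the loss is not convex, and a routine that minimizes it is assumed rather than given. We determine what can be achieved without this routine, for linear predictors, arbitrary data distributions, and log-costs in $[0,H]$.

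We give a polynomial-time learner with ratio $1+O((H\Delta)^{2/3})$, whereas no convex loss on the prediction can beat $1+\Omega(\sqrt{H\Delta})$. The learner fits a prediction and a variance jointly. It outputs three linear functions, and its sample size is linear in the dimension. Its guarantee is tight in both $H$ and $\Delta$. Improving it with any constant number of linear functions is NP-hard, and improving it with any hypothesis learned from linearly many samples would refute random constraint satisfaction problems. We also show that coming within $\epsilon$ of the best ratio for every distribution requires a regression with $\Theta(H/\epsilon)$ outputs, even with unlimited data.
\end{abstract}

\section{Introduction}

Online algorithms can escape their worst-case lower bounds when they are given ML predictions of the future~\cite{LV,PSK}. Most work in this area takes the predictions as given. Anand, Ge, Kumar, and Panigrahi~\cite{AGKP} asked how they should be produced, and proposed regression with a loss function tailored to the online problem. They showed that this loss gives better competitive ratios than standard losses do. But standard losses are used because they can be minimized, and the tailored loss is neither convex nor continuous. The analysis in~\cite{AGKP} therefore assumes a \emph{sample error minimizing} (SEM) routine. This leaves a basic question: \emph{what competitive ratio can we get from a regression that we can actually train?}

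We study this question in the \OS framework of~\cite{AGKP}. A request sequence is known in advance, but the time at which it stops is not. The algorithm buys solutions for longer and longer prefixes until one of them covers the actual input. Each input comes with a feature vector $x\in\R^d$, and the regression target $y\in[0,H]$ is the logarithm of its optimal cost. The pair $(x,y)$ is drawn from an unknown distribution.

Two benchmarks are introduced in~\cite{AGKP}. The first is the error $\Delta$ of the best predictor in the hypothesis class. An SEM routine gives an expected competitive ratio of $1+O(\Delta)$. The second is the ratio of the best online algorithm that knows the distribution. A learner that comes within $\epsilon$ of it is called \emph{$\epsilon$-efficient}. We obtain tight bounds for both benchmarks.

\subsection{Our Contributions}

Section~\ref{sec:search} is a warm up on \OS with a given prediction. Our main algorithmic result is in Section~\ref{sec:learn}. For linear predictors in the agnostic model, we give a polynomial-time learner with competitive ratio
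\[
1+O\big((H\Delta)^{2/3}\big).
\]
It makes no assumption on the shape of the feature distribution or on where the best predictor errs. It minimizes an explicit convex loss over a prediction and a variance, and it uses the variance to decide how far to overshoot the prediction. The output depends on three linear functions of the features, and the sample size is linear in $d$.

In Section~\ref{sec:hard}, we show that this guarantee is optimal up to the constant. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner achieves $1+(H\Delta)^{2/3}/50$ using a constant number of linear functions, however the online algorithm uses their values. In particular, the SEM routine of~\cite{AGKP} cannot be implemented efficiently. Once $H\Delta$ exceeds a large constant, it is even hard to improve noticeably on the ratio $e$ that is achievable without predictions. Under the random CSP hypothesis of Barak, Kindler, and Steurer~\cite{BKS}, the bound $1+(H\Delta)^{2/3}/50$ also holds for hypotheses of \emph{any} form, provided that the learner uses $O(d)$ samples.

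In Section~\ref{sec:inadequate}, we prove two unconditional limitations. First, every convex loss on linear predictions is stuck at $1+\Omega(\sqrt{H\Delta})$. Second, the best convex regression with $k$ outputs misses the distributional optimum by $\Theta(\min\{1,H/k\})$, even with unlimited data and an unrestricted hypothesis class. The same lower bound holds for non-convex losses with unique minimizers. Thus $\epsilon$-efficiency takes $\Theta(H/\epsilon)$ outputs.

The upper bounds hold for every problem in the \OS framework, such as ski rental with multiple options. If acting on a guess $b$ for the optimal cost costs $c\cdot b$ rather than $b$, the ratios are multiplied by $c$.

\subsection{Motivation for predicting a variance}

Suppose that $y$ usually equals $y_0$, but equals $y_0+\tau$ on a $\tau$ fraction of the inputs. An online algorithm that cannot tell these inputs apart has ratio $1+\Theta(\tau)$. Suppose also that some feature $U$ equals $y$, except with probability $\Delta$. How large can $\tau$ be while $U$ looks useless to the learner?

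A convex loss ignores $U$ if the mean of $U$ is the same on both kinds of input. To cancel the shift $\tau$, it suffices to lower $U$ by about $H$ on a $\tau/H$ fraction of the rare inputs. So $\Delta\approx\tau^2/H$, which gives $\tau\approx\sqrt{H\Delta}$.

These errors make the variance of $U$ unusually large on the rare inputs, and a learner that fits variances will notice. On the common inputs, the variance can be at most about $\Delta H^2$. Canceling a shift of $\tau$ with this little variance requires errors on a $\tau^2/(\Delta H^2)$ fraction of the rare inputs. Now $\Delta\approx\tau^3/(\Delta H^2)$, which gives $\tau\approx(H\Delta)^{2/3}$. Our hardness results show that the learners described above cannot exploit higher moments.

\subsection{Related Work}

Training predictors for an online objective was proposed for ski rental in~\cite{AGP}. The learnability of predictions has since been studied for other problems, for example in~\cite{KBTV,CTT}. Online algorithms that are \emph{given} a measure of uncertainty appear in~\cite{Sun,SVW}. The optimization problem underlying \OS is online bidding, whose randomized competitive ratio is $e$~\cite{CKNY}. Its consistency--robustness tradeoffs are studied in~\cite{AS,DSDA}. We are not aware of earlier work on the computational complexity of the learning problem in~\cite{AGKP}.

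Our algorithm follows the paradigm of semidefinite relaxation and Gaussian rounding~\cite{GW}. Convex relaxations of clipped losses appear in~\cite{Yu,BAB}. Limitations of convex surrogates are known for classification~\cite{BLSS} and for reserve prices~\cite{MM}. Our NP-hardness proof takes its Label Cover subspace and decoding step from~\cite{GRSW,BRS}, and the idea of matching moments from~\cite{FGRW}. Hardness against functions of several halfspaces goes back to~\cite{KS}. Our average-case reduction follows the method of~\cite{DLS}. The number of outputs needed by exactly consistent convex losses is studied in~\cite{RA,FFW}, and we use their subgradient argument in Theorem~\ref{thm:outputs}(b). Our use of the Borsuk--Ulam theorem follows the theory of nonlinear widths~\cite{DHM}.

\section{{\sc OnlineSearch} with a Given Prediction}
\label{sec:search}

\begin{definition}
A \emph{strategy} $A$ is an increasing sequence of budgets $b_1<b_2<\cdots$. On an input with optimal cost $z=e^y$, it pays every budget up to and including the first one that is at least $z$. Its ratio $\comp(A,y)$ is this payment divided by $z$. Strategies may be randomized, with finite expected payments. For a distribution $P$ of $y$, let $\comp(A,P)=\ex_{y\sim P}\,\comp(A,y)$ and $\rho(P)=\inf_A\comp(A,P)$.
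\end{definition}

To spend a budget $b$, the online algorithm buys the optimal solution of the longest prefix whose optimal cost is at most $b$. So upper bounds on $\comp$ apply to every \OS instance. Lower bounds refer to the instance in which every cost in $[1,e^H]$ occurs. For a random variable $Y$, we write $\rho(Y)$ for $\rho$ of its law.

We use the following version of the \pdbl algorithm of~\cite{AGKP}. Given a prediction $\hat y$ and a parameter $\alpha\in(0,1]$, let $\hat z=e^{\hat y}$, and use the budgets
\[
\ldots,\ \alpha\hat z/4,\ \alpha\hat z/2,\ \hat z,\ 2\hat z,\ 4\hat z,\ \ldots,
\]
omitting those below $1$. Define
\[
\phi(t)=\begin{cases}1 & \text{if } t<0,\\ \min\{e^t,2/\alpha\}-1 & \text{if } t\ge0.\end{cases}
\]

\begin{lemma}\label{lem:pd}
The ratio of \pdbl is at most $1+\alpha+3\phi(\hat y-y)$, and it never exceeds $2+2/\alpha$.
\end{lemma}
\begin{proof}
If $z\le\alpha\hat z/2$ or $z>\hat z$, the last budget paid is less than $2z$, and the earlier ones sum to at most the last. So the ratio is at most $4$, and in both cases $\phi(\hat y-y)\ge1$. Otherwise, the payment is at most $(1+\alpha)\hat z$, and $\hat z/z=1+\phi(\hat y-y)\le2/\alpha$.
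\end{proof}

We also need three standard facts.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] If $Y=y_0+\tau$ with probability $p$ and $Y=y_0$ otherwise, where $\tau>0$, then $\rho(Y)=1+\min\{(1-p)(e^\tau-1),\,pe^{-\tau}\}$.
\item[(ii)] If $P'$ is obtained from $P$ by rounding $y$ up to a grid of mesh $h$, then $\comp(A,P)\le e^h\comp(A,P')$ for every $A$, and $\rho(P')\le e^h\rho(P)$.
\item[(iii)] For every $\delta>0$, there is a finitely supported $Y$, with rational values and probabilities, such that $\rho(Y)\ge e-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), every deterministic strategy is dominated by $(e^{y_0+\tau})$ or by $(e^{y_0},e^{y_0+\tau})$. For (ii), the first claim holds because payments are monotone in $y$. The second follows by rounding the logarithm of each budget up to the grid.

For (iii), let $y$ be uniform on $[0,L]$ with probability $L/(L+1)$, and let $y=L$ otherwise. Then $\ex[\mathbf 1\{z>b\}/z]=1/((L+1)b)$ for $1\le b<e^L$. With $b_0=1$, a strategy therefore has ratio $\frac1{L+1}\sum_i b_i/b_{i-1}$, where the sum stops at the first budget that is at least $e^L$. Since $u\ge e\ln u$, this is at least $eL/(L+1)$. Take a large integer $L$ and apply (ii) with a fine rational grid.
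\end{proof}

\section{{\sc LearnToSearch} in Polynomial Time}
\label{sec:learn}

\subsection{Preliminaries}

Throughout, $H\ge1$ and $0<\epsilon\le1$. For a prediction $u$, write $t=u-y$. The \emph{competitive error} of~\cite{AGKP} is
\[
\ell_\epsilon(y,u)=\begin{cases}
\min\{e^t,5/\epsilon\}-1 & \text{if } t\ge0,\\
|t|/\epsilon & \text{if } -\ln(1+\epsilon/5)\le t<0,\\
1 & \text{otherwise.}
\end{cases}
\]

\begin{definition}
A distribution $\dist$ on $\R^d\times[0,H]$ is \emph{$\epsilon$-predictable} if there is a $w^*\in\R^d$ such that $\ip{w^*}{x}\in[0,H]$ almost surely and $\ex_\dist\,\ell_\epsilon(y,\ip{w^*}{x})\le\epsilon$.
\end{definition}

The least such $\epsilon$ is the benchmark $\Delta=\Delta_{\mathcal F}$ of~\cite{AGKP}, for the class $\mathcal F$ of linear functions with range in $[0,H]$. The features can be any fixed representation of the raw data.

\begin{definition}
A \emph{rule} maps feature vectors to strategies. It has \emph{width} $k$ if it depends on $x$ only through $k$ linear functions of $x$, in an arbitrary measurable way. A learner \emph{achieves ratio $c$} if, on every $\epsilon$-predictable $\dist$, with probability at least $3/4$ it outputs a rule whose expected ratio on $\dist$ is at most $c$.
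\end{definition}

The learner is given $H$, $\epsilon$, and a bound $\Lambda$ on $\|x\|$ and $\|w^*\|$. It reads real numbers to whatever finite precision it chooses, and outputs rational coefficients. Polynomial time means polynomial in $d$, $H$, $1/\epsilon$, $\log\Lambda$, and $\log(1/\delta)$, where $\delta$ is the failure probability. The rounding errors in our algorithm can be made exponentially small, and we ignore them.

\subsection{The Learning Algorithm}

If $H\epsilon>1$, doubling already meets our bound. So we assume that $H\epsilon\le1$, and set
\[
\alpha=(H\epsilon)^{2/3},\qquad \kappa^2=\frac{\alpha^2}{\epsilon H^2}=\frac{\epsilon}{\alpha}.
\]
Note that $\epsilon\le H\epsilon\le\alpha\le1$, and hence $\kappa\le1$.

\begin{definition}
For a mean $\mu$, a variance $\sigma^2$, and a label $y$, let $v=\sigma^2+(\mu-y)^2$. The \emph{mean--variance loss} is
\[
\cL(\mu,\sigma^2,y)=G\big((\mu-y)_+\big)+\frac{v}{H^2}+\frac{(y-\mu)_+^2}{v+\epsilon H^2},
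\qquad\text{where } G(a)=\int_0^a\min\{e^s,2/\alpha\}\,ds .
\]
\end{definition}

The first term penalizes over-prediction. The third penalizes under-prediction, but less so when the model has announced a large variance. The second charges for announcing it.

Our model is a pair $(w,M)$ with $M\succeq ww^\top$. It predicts
\[
\mu(x)=\ip wx,\qquad \sigma^2(x)=x^\top(M-ww^\top)x .
\]
Then $v=x^\top Mx-2y\ip wx+y^2$ is \emph{affine} in $(w,M)$. The function $G$ is convex and increasing, and $(r,v)\mapsto r_+^2/v$ is jointly convex for $v>0$. Hence $\cL$ is convex in $(w,M)$. The constraint $M\succeq ww^\top$ is a semidefinite constraint, by Schur complements. So Step~1 of Algorithm~\ref{alg:main} can be carried out in polynomial time by the ellipsoid method.

\begin{algorithm}[ht]
\caption{A polynomial-time \ltos algorithm}
\label{alg:main}
\textbf{Training:}
\begin{enumerate}
\item Minimize the average of $\cL(\mu(x),\sigma^2(x),y)$ over the samples, to additive error $\epsilon$, subject to $M\succeq ww^\top$ and $\operatorname{tr}M\le\Lambda^2$.
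\item Draw $g_1,g_2$ independently from $\mathcal N(0,M-ww^\top)$, and define
\[
\hat y(x)=\ip wx+\alpha+\kappa\sqrt{\ip{g_1}{x}^2+\ip{g_2}{x}^2}.
\]
\item Run Step 2 independently $\lceil\log_2(3/\delta)\rceil$ times. Keep the predictor with the least average of $\phi(\hat y(x)-y)$ over the samples.
\end{enumerate}
\textbf{Testing:} Given $x$, call \pdbl with $\hat y(x)$ and $\alpha$.
\end{algorithm}

\subsection{Analysis in the Agnostic Model}

\begin{theorem}\label{thm:alg}
Let $H\epsilon\le1$ and $\delta\le1/2$. Given
\[
m=O\left(\frac{d\log(2/\alpha)}{\alpha^2}+\frac{\log(1/\delta)}{\epsilon^2}\right)
\]
samples from an $\epsilon$-predictable distribution, Algorithm~\ref{alg:main} runs in polynomial time and outputs a rule of width $3$. With probability at least $1-\delta$, the expected competitive ratio of this rule is $1+O\big((H\epsilon)^{2/3}\big)$. The rule is always $(2+2/\alpha)$-robust.
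\end{theorem}

We break the proof into two lemmas. The first shows that a good predictor gives a good solution to the convex program.

\begin{lemma}\label{lem:relax}
For all $u,y\in[0,H]$, we have $\cL(u,0,y)\le2\ell_\epsilon(y,u)$.
\end{lemma}
\begin{proof}
Let $t=u-y$ and $\ell=\ell_\epsilon(y,u)$. If $\ell\ge1$, then $t^2/H^2\le\ell$. If $\ell<1$, then $|t|\le\ell$, and again $t^2/H^2\le\ell$. This bounds the second term of $\cL$. At most one of the other two terms is nonzero, and we show that it is also at most $\ell$.

If $t\ge0$, then $G(t)\le e^t-1$, and also $G(t)\le2H/\alpha\le2/\epsilon\le5/\epsilon-1$. So $G(t)\le\ell$. If $t<0$, the third term is at most $\min\{1,t^2/\epsilon\}\le\ell$.
\end{proof}

The second lemma bounds the loss in rounding, one example at a time.

\begin{lemma}\label{lem:round}
For every $(x,y)$ and every feasible $(w,M)$,
\[
\ex_{g_1,g_2}\,\phi(\hat y(x)-y)\le6\alpha+\frac{8\alpha}{\epsilon}\cdot\cL(\mu(x),\sigma^2(x),y).
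\]
\end{lemma}
\begin{proof}
Write $\hat y=\mu+\alpha+N$. Here $N$ is the length of a two-dimensional Gaussian vector with covariance $\kappa^2\sigma^2I$. Thus $\ex N^2=2\kappa^2\sigma^2$. If $\sigma>0$, then $\Pr[N<r]=1-\exp(-r^2/(2\kappa^2\sigma^2))$ for all $r\ge0$.

\emph{Under-prediction.} Let $r=(y-\mu)_+$. The event $\hat y<y$ requires both $r>\alpha$ and $N<r$. When $r>\alpha$, we have
\[
\kappa^2(v+\epsilon H^2)=\kappa^2\sigma^2+\kappa^2r^2+\alpha^2\le3\max\{\kappa^2\sigma^2,r^2\}.
\]
Therefore,
\begin{equation}\label{eq:under}
\Pr[\hat y<y]\le\frac{r^2}{\max\{\kappa^2\sigma^2,r^2\}}\le\frac{3}{\kappa^2}\cdot\frac{r^2}{v+\epsilon H^2}=\frac{3\alpha}{\epsilon}\cdot\frac{r^2}{v+\epsilon H^2}.
\end{equation}
The final bound also holds when $r\le\alpha$, since the probability is then zero.

\emph{Over-prediction.} Let $a=(\mu-y)_+$, and suppose that $\hat y\ge y$. Note that $\min\{e^a,2/\alpha\}\le1+G(a)$. If $N\le1$, then $\alpha+N\le2$, and so
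\[
\phi(\hat y-y)\le e^{\alpha+N}(1+G(a))-1\le4(\alpha+N)+8G(a)\le6\alpha+\frac{2N^2}{\alpha}+8G(a).
\]
The last step uses $2N\le\alpha+N^2/\alpha$. If $N>1$, the same bound holds because $\phi\le2/\alpha$. Since $\ex N^2=2\alpha^2\sigma^2/(\epsilon H^2)$ and $\sigma^2\le v$, we get
\begin{equation}\label{eq:over}
\ex\big[\phi(\hat y-y)\mathbf 1\{\hat y\ge y\}\big]\le6\alpha+\frac{4\alpha}{\epsilon}\cdot\frac{v}{H^2}+8G(a).
\end{equation}
Adding \eqref{eq:under} and \eqref{eq:over}, and using $\alpha\ge\epsilon$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The pair $(w^*,w^*w^{*\top})$ is feasible and has zero variance. By Lemma~\ref{lem:relax}, its loss lies in $[0,10/\epsilon]$ and has mean at most $2\epsilon$. By the Chernoff bound, its sample average is at most $3\epsilon$ with probability at least $1-\delta/3$. In that case, Step~1 finds a solution of value at most $4\epsilon$.

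By Lemma~\ref{lem:round}, the sample average of $\phi$ in Step~2 then has expectation at most $38\alpha$. By Markov's inequality, Step~3 keeps a predictor whose sample average is at most $76\alpha$, with probability at least $1-\delta/3$.

It remains to pass from the sample to $\dist$. The functions $(x,y)\mapsto\frac\alpha2\phi(\hat y(x)-y)$ take values in $[0,1]$ and have $3d$ real parameters $(w,g_1,g_2)$. Each superlevel set of $\phi$ is a union of at most two rays. So, for a fixed example and threshold, whether such a function exceeds the threshold is decided by the signs of $O(1)$ polynomials of degree at most two in the parameters. Hence the class has pseudo-dimension $D=O(d)$~\cite{GJ}.

We now use the theorem of Li, Long, and Srinivasan~\cite{LLS}. For a $[0,1]$-valued class of pseudo-dimension $D$, with $O((D\log\frac1\nu+\log\frac1\delta)/\nu)$ samples, with probability at least $1-\delta/3$ every true mean is at most $\nu$ plus three times the sample mean. Taking $\nu=\alpha^2/2$ gives $\ex_\dist\,\phi(\hat y(x)-y)\le229\alpha$. Both the expected ratio and the robustness now follow from Lemma~\ref{lem:pd}.
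\end{proof}

\section{Hardness of {\sc LearnToSearch}}
\label{sec:hard}

We now show that Theorem~\ref{thm:alg} is tight. In this section, $H$ and $\epsilon$ are arbitrary fixed rationals, and $d$ grows.

\begin{theorem}\label{thm:np}
Assume that $\mathrm{NP}\ne\mathrm{RP}$, and let $k$ be any constant.
\begin{enumerate}
\item[(a)] If $H\epsilon\le1$, then no polynomial-time learner of width $k$ achieves ratio $1+(H\epsilon)^{2/3}/50$.
\item[(b)] For every $\delta>0$ there is a $C(\delta)$ such that, if $H\epsilon\ge C(\delta)$, then no polynomial-time learner of width $k$ achieves ratio $e-\delta$.
\end{enumerate}
\end{theorem}

An SEM routine gives a learner of width $1$ with ratio $1+O(\epsilon)$~\cite{AGKP}. So part (a), with small $\epsilon$, rules out a polynomial-time SEM routine for linear predictors.

The restriction on width can be traded for a restriction on the sample size. For this, we use the following hypothesis of~\cite{BKS}, in the formulation of~\cite{DLS}. A \emph{constraint} applies a fixed Boolean predicate to literals of distinct variables. The \emph{value} of an instance is the largest fraction of its constraints that an assignment satisfies.

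\begin{hypothesis}
Suppose that a predicate is satisfied with probability at least $q$ by some distribution with uniform, pairwise independent bits. Let $\gamma,C>0$ be constants, and consider instances with $n$ variables and $Cn$ constraints. No randomized polynomial-time algorithm both accepts every instance of value at least $q-\gamma$ and rejects a $1-o(1)$ fraction of all instances, each with probability at least $3/4$.
\end{hypothesis}

\begin{theorem}\label{thm:csp}
Assume the Random CSP Hypothesis, and let $H\epsilon\le1$. No polynomial-time learner that uses $O(d)$ samples achieves ratio $1+(H\epsilon)^{2/3}/50$, even if it may output any rule computable in polynomial time. The constant in $O(d)$ may depend arbitrarily on $H$ and $\epsilon$.
\end{theorem}

\subsection{Hiding a Predictor from Two Moments}

Both proofs start from an accurate predictor whose first two moments carry no information.

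\begin{definition}
A \emph{masked pair} is a finitely supported pair $(Y,U)$, with rational probabilities and rational values in $[H/4,3H/4]$, such that:
\begin{enumerate}
\item $U\le Y$, and $\Pr[U\ne Y]\le\epsilon/2$;
\item the conditional mean and variance of $U$ given $Y$ do not depend on $Y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pairs}
(a) If $H\epsilon\le1$, there is a masked pair with $\rho(Y)\ge1+3\alpha/128$.
(b) For every $\delta>0$, if $H\epsilon$ is at least a suitable $C(\delta)$, there is a masked pair with $\rho(Y)\ge e-\delta/2$.
\end{lemma}
\begin{proof}
For $a,K>0$, let $S_{a,K}$ equal $-K/a$ with probability $a^2/(K+a^2)$, and equal $a$ otherwise. It has mean $0$ and variance $K$, whatever the value of $a$.

(a) Choose powers of two $K\in[16/\epsilon,32/\epsilon)$ and $B\in[4/\sqrt\alpha,8/\sqrt\alpha)$. Then $4\le B<K/2$. Let $a=B$ with probability $p=4/B^2$, and let $a=2$ otherwise. Set
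\begin{equation}\label{eq:pair}
Y=\frac H2+\frac{H}{2K}\,a,\qquad U=\frac H2+\frac{H}{2K}\,S_{a,K}.
\end{equation}
Both lie in $[H/4,3H/4]$, and $\Pr[U\ne Y]\le(4+pB^2)/K=8/K\le\epsilon/2$. The two values of $Y$ differ by $\tau=H(B-2)/(2K)$. Using $H\epsilon=\alpha^{3/2}$, we have $\alpha/32\le\tau\le\alpha/4$ and $\alpha/16\le p\le\alpha/4$. So Lemma~\ref{lem:facts}(i) gives $\rho(Y)\ge1+\frac34\cdot\frac{\alpha}{32}$.

(b) By Lemma~\ref{lem:facts}(iii), and since $\rho$ is invariant under shifts, there are an integer $L$ and a finitely supported $a\in[L,2L]$ with $\rho(a)\ge e-\delta/2$. Let $C(\delta)=32L$ and $K=LH/4$. Set $Y=H/2+a$ and $U=H/2+S_{a,K}$. Both lie in $[H/4,3H/4]$, and $\Pr[U\ne Y]\le4L^2/K=16L/H\le\epsilon/2$.
\end{proof}

\subsection{Learners of Bounded Width}

We reduce from Smooth Label Cover. An instance is a regular graph $(V,E)$, with a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $V\to[n]$ satisfies an edge if the labels of its endpoints have the same image under these maps.

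\begin{theorem}[\cite{GRSW}; see {\cite[Theorem 2.1]{BRS}}]\label{thm:lc}
For all $\zeta,\gamma>0$, there are constants $n,n'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have the following properties.
\begin{enumerate}
\item For every vertex $v$ and labels $i\ne j$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.
\item Every preimage $\pi_{ev}^{-1}(j)$ has size at most $t$.
\item Every set of $\beta|V|$ vertices induces at least $(\beta^2/2)|E|$ edges.
\end{enumerate}
\end{theorem}

Let $\cW$ be the subspace of vectors $w=(w_v)_{v\in V}$, with $w_v\in\R^n$, that satisfy
\[
\sum_{i\in\pi_{eu}^{-1}(j)}w_{u,i}=\sum_{i\in\pi_{ev}^{-1}(j)}w_{v,i}\qquad\text{for all } e=(u,v)\in E \text{ and } j\in[n'].
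\]
The next lemma is the decoding argument of~\cite{GRSW,BRS}.

\begin{lemma}\label{lem:decode}
Let $\beta\in(0,1)$, $\zeta=\beta^6/128$, and $\gamma=\beta^6/(1024t^4)$. Suppose that $w\in\cW$ has $\|w_v\|_2\le1$ and $\|w_v\|_\infty\ge\beta$ for at least a $\beta$ fraction of the vertices. Given $w$, we can sample in polynomial time a labeling that, with probability at least $\zeta$, satisfies at least a $\zeta$ fraction of the edges.
\end{lemma}
\begin{proof}
Let $V'$ be the set of these vertices. Give each $v\in V'$ a uniform label from the list $\{i:|w_{v,i}|\ge\beta/2\}$, which has size at most $4/\beta^2$. Let $I_v=\{i:|w_{v,i}|\ge\beta/(4t)\}$, which has size at most $16t^2/\beta^2$.

Call an edge inside $V'$ \emph{good} if, at both endpoints $v$, the map $\pi_{ev}$ is injective on $I_v$. By properties 1 and 3, the good edges form at least a $\beta^2/2-\gamma(16t^2/\beta^2)^2=\beta^2/4$ fraction of $E$.

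Consider a good edge $e=(u,v)$ and a label $i$ with $|w_{u,i}|\ge\beta$. Let $j=\pi_{eu}(i)$. By property 2, the sum of $w_u$ over the preimage of $j$ has absolute value at least $3\beta/4$. The same is then true of $w_v$. In the preimage of $j$ at $v$, at most one label lies in $I_v$, and the rest contribute at most $\beta/4$. So this preimage meets the list of $v$, and $e$ is satisfied with probability at least $\beta^4/16$. The expected fraction of satisfied edges is thus at least $2\zeta$, which implies the lemma.
\end{proof}

We also need two analytic facts. Call a random variable a \emph{noise variable} if it is the sum of three independent uniform variables on $[-\frac12,\frac12]$.

\begin{lemma}\label{lem:smooth}
Let $\nu$ be a vector of independent noise variables, and let $F$ be a matrix with $FF^\top\succeq I/4$. For every measurable $\psi$ with values in $[0,1]$ and every $\eta>0$, the function $s\mapsto\ex\,\psi(s+\eta F\nu)$ is $(3/\eta)$-Lipschitz.
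\end{lemma}
\begin{proof}
A noise variable has density $f(u)=\frac34-u^2$ for $|u|\le\frac12$, and $f(u)=\frac12(\frac32-|u|)^2$ for $\frac12\le|u|\le\frac32$. This density is continuously differentiable, and $f'^2/f\le2$ on its support. So the variables $f'(\nu_i)/f(\nu_i)$ are independent, with mean $0$ and variance at most $6$. For any vector $c$, integrating the derivative of the joint density along $c$ gives
\[
d_{\mathrm{TV}}(\nu,\nu+c)\le\tfrac12\,\ex\Big|\sum_ic_if'(\nu_i)/f(\nu_i)\Big|\le\tfrac{\sqrt6}{2}\|c\|.
\]
Shifting $s$ by $s'$ is the same as shifting $\nu$ by $c=F^\top(FF^\top)^{-1}s'/\eta$, and $\|c\|\le2\|s'\|/\eta$.
\end{proof}

\begin{lemma}\label{lem:swap}
For all $k,H,\eta,\theta>0$, the following holds for sufficiently small $\beta>0$, independently of $n$. Let $\xi_1,\xi_1',\ldots,\xi_n,\xi_n'\in[0,H]$ be independent, where $\xi_i$ and $\xi'_i$ have the same mean and variance. Let $c_1,\ldots,c_n$ be vectors of dimension at most $k$, with $\sum_i\|c_i\|^2\le k$ and $\|c_i\|_\infty\le\beta$. Then every $(3/\eta)$-Lipschitz function $\psi$ with values in $[0,1]$ satisfies
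\[
\Big|\ex\,\psi\Big(\sum_i\xi_ic_i\Big)-\ex\,\psi\Big(\sum_i\xi'_ic_i\Big)\Big|\le\theta .
\]
\end{lemma}
\begin{proof}
We use Lindeberg's replacement argument. Convolving $\psi$ with $\mathcal N(0,\lambda^2I)$ changes it by at most $3\lambda\sqrt k/\eta$, and makes its third directional derivatives at most $2/\lambda^3$ in absolute value. Now replace $\xi_i$ by $\xi'_i$, one index at a time. The Taylor terms of order at most two cancel, so step $i$ changes the expectation by at most $H^3\|c_i\|^3/\lambda^3$. The total error is at most $6\lambda\sqrt k/\eta+H^3k^{3/2}\beta/\lambda^3$. Choose $\lambda$ small, and then $\beta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Fix a masked pair $(Y,U)$ and a constant $\delta'>0$. Suppose that a polynomial-time learner of width $k$ achieves ratio $\rho(Y)-\delta'$. We show that $\mathrm{NP}=\mathrm{RP}$. By Lemma~\ref{lem:pairs}, this proves both parts.

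We may assume that strategies only use budgets $e^y$ with $y$ in the support of $Y$, since rounding budgets down to these values does not hurt. So all ratios are at most some constant $R$. Set
\[
\theta=\frac{\delta'}{3R},\qquad T=\Big\lceil\frac{2k}{\theta}\Big\rceil,\qquad \eta=\frac{\epsilon^2}{15T}.
\]
Choose a rational $\beta\le\theta/(2k)$ small enough for Lemma~\ref{lem:swap}. Take an instance from Theorem~\ref{thm:lc} with the parameters of Lemma~\ref{lem:decode}.

\emph{The distribution.} Let $d=n|V|$. Draw the label $y$ from the law of $Y$. Draw vertices $v_0,v_1,\ldots,v_T$ independently and uniformly. Let $\xi\in\R^n$ have independent coordinates, each distributed as $U$ given $Y=y$. Let $\nu_1,\ldots,\nu_T\in\R^n$ consist of independent noise variables. The feature vector is the unique $x\in\cW$ such that
\begin{equation}\label{eq:feature}
\ip wx=\ip{w_{v_0}}{\xi}+\eta\sum_{j=1}^T\ip{w_{v_j}}{\nu_j}\qquad\text{for all } w\in\cW.
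\end{equation}
The orthogonal projection onto $\cW$ is a rational matrix computable in polynomial time. So we can supply samples to the learner, generating the digits of the noise as they are needed.

\emph{Satisfiable instances are predictable.} Given a satisfying labeling, let $w^*_v$ be the unit vector indexed by the label of $v$. Then $w^*\in\cW$. By \eqref{eq:feature}, $(y,\ip{w^*}{x})$ is distributed as $(Y,U)$, with $U$ perturbed by at most $3\eta T/2=\epsilon^2/10$. So the prediction stays in $[0,H]$. Its error is at most $\epsilon/2$ when $U=Y$, and at most $1$ when $U<Y$. Hence the distribution is $\epsilon$-predictable, with $\Lambda$ polynomial in $d$.

\emph{A good rule yields a labeling.} Suppose that the learner returns a rule with ratio at most $\rho(Y)-\delta'$. Since $x\in\cW$, we may project its $k$ coefficient vectors onto $\cW$. Let $\mathcal E$ be their span. Given $v_1,\ldots,v_T$, define a quadratic form on $\mathcal E$ by
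\[
Q(w)=\sum_{j=1}^T\|w_{v_j}\|^2.
\]
By Gram--Schmidt and rescaling, compute $Q$-orthogonal vectors $h_1,\ldots,h_{k'}\in\mathcal E$ with $\frac14\le Q(h_a)\le1$ that span $\mathcal E$ modulo the kernel of $Q$. Here $k'\le k$.

Call $v_0$ \emph{tame} if $\|w_{v_0}\|^2\le Q(w)$ for all $w\in\mathcal E$. We claim that $v_0$ is tame with probability at least $1-\theta$. Let $Q^+(w)=\sum_{j=0}^T\|w_{v_j}\|^2$, and use $Q^+$ as the inner product on $\mathcal E/\ker Q^+$. The traces of the $T+1$ forms $\|w_{v_j}\|^2$ sum to at most $k$. So at most $2k$ of them exceed $1/2$. If $v_0$ is not tame, then some $w$ has $\|w_{v_0}\|^2>Q^+(w)/2$, so the trace for $j=0$ exceeds $1/2$. By symmetry, this has probability at most $2k/(T+1)\le\theta$.

A tame $v_0$ satisfies $\|(h_a)_{v_0}\|_2\le1$ for all $a$. Call it \emph{revealing} if, in addition, $\|(h_a)_{v_0}\|_\infty\ge\beta$ for some $a$.

Condition on $v_0,\ldots,v_T$, where $v_0$ is tame and not revealing. Every $w\in\ker Q$ vanishes at all of these vertices, so $\ip wx=0$. Thus the strategy played is a function of
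\[
\big(\ip{h_a}{x}\big)_{a\le k'}=\sum_{i=1}^n\xi_ic_i+\eta F\nu .
\]
Here $c_i=((h_a)_{v_0,i})_{a\le k'}$, the vector $\nu$ concatenates $\nu_1,\ldots,\nu_T$, and $FF^\top=\operatorname{diag}(Q(h_a))\succeq I/4$. Note that $\sum_i\|c_i\|^2\le k$ and $\|c_i\|_\infty\le\beta$.

Fix a reference label $y^\circ$. For each label $y$, apply Lemma~\ref{lem:smooth} and then Lemma~\ref{lem:swap} to the ratio of the rule on $y$, divided by $R$. It follows that drawing the $\xi_i$ as if the label were $y^\circ$ changes the expected ratio by at most $R\theta$. After this change, the strategy is independent of the label, so its expected ratio is at least $\rho(Y)$. The conditional expected ratio is therefore at least $\rho(Y)-R\theta$.

Let $q$ be the probability that $v_0$ is revealing. We have shown that the ratio of the rule is at least $\rho(Y)-R(2\theta+q)$. Since it is at most $\rho(Y)-3R\theta$, we get $q\ge\theta$. So, with probability at least $\theta/2$ over $v_1,\ldots,v_T$, at least a $\theta/2$ fraction of the vertices are revealing. In that case, some $h_a$ satisfies the hypothesis of Lemma~\ref{lem:decode}.

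\emph{The decision procedure.} Run the learner for its allotted time, draw fresh vertices $v_1,\ldots,v_T$, and decode each $h_a$. Accept if some resulting labeling satisfies at least a $\zeta$ fraction of the edges. This uses only the $k$ coefficient vectors, so the rule itself need not be computable. Satisfiable instances are accepted with constant probability, and the other instances of Theorem~\ref{thm:lc} are never accepted.
\end{proof}

\subsection{Learners of Arbitrary Form}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
We use the pair \eqref{eq:pair}, with its parameters $K$, $B$, and $p$. Our predicate acts on $J$ groups of $K$ bits in $\{\pm1\}$, where $J$ is a large constant and $pJ$ is an integer. Assign $a=B$ to $pJ$ of the groups, and $a=2$ to the rest. The \emph{label} of a group is $H/2+Ha/(2K)$. Its \emph{prediction} is $H/2+HS/(2K)$, where $S$ is the sum of its bits; this always lies in $[0,H]$. The predicate holds if the average of $\ell_\epsilon$ over the groups is at most $3\epsilon/4$.

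Independently for each group, draw $S$ from the law of $S_{a,K}$, and then draw uniform bits with sum $S$. This is possible because $K$ and $S$ are even and $|S|\le K$. Since $\ex S=0$ and $\ex S^2=K$, the bits are uniform and pairwise independent. The expected average error is at most $\epsilon/2$. So for large $J$, the predicate holds with probability at least $1-\epsilon^2/40$. We apply the hypothesis with $\gamma=\epsilon^2/40$.

Given an instance with $n$ variables and $Cn$ constraints, let $d=n+1$. Turn each group of each constraint into an example with the label of that group. Its feature vector has entries $\pm H/(2K)$ at the variables of the group, signed as their literals, and $H/2$ in the last coordinate. Let $\dist$ be uniform on these examples. Run the learner on $m=O(n)$ samples from $\dist$, and accept if the ratio of its rule on $\dist$ is at most $1+\alpha/46$. As in Lemma~\ref{lem:facts}(i), we may assume that the rule mixes just two strategies, so all ratios lie in $[1,2]$.

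Suppose that the instance has value at least $1-\epsilon^2/20$. Let $w^*$ be the best assignment, followed by a $1$. Its error is at most $3\epsilon/4+(\epsilon^2/20)(5/\epsilon)=\epsilon$. So $\dist$ is $\epsilon$-predictable, and we accept with probability at least $3/4$.

Now suppose that the instance is uniformly random. At least $Cn-m$ constraints contribute no training sample, and these are independent of the rule and of each other. In such a constraint, the feature vectors of all groups have the same distribution. So the expected average ratio over its groups is at least $\rho(Y)$. By Hoeffding's inequality, with probability $1-o(1)$ the ratio on $\dist$ is at least
\[
1+\Big(1-\frac{m}{Cn}\Big)\frac{3\alpha}{128}-o(1).
\]
For a large constant $C$, this exceeds $1+\alpha/44$, and we reject. This contradicts the hypothesis.
\end{proof}

\section{Inadequacy of Simpler Regressions}
\label{sec:inadequate}

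Symmetric losses and the absolute loss were shown to be inadequate in~\cite{AGKP}. We first show that no convex loss on linear predictions can match Theorem~\ref{thm:alg}, however asymmetric it is.

\begin{lemma}\label{lem:convex}
Let $H\epsilon\le1$. There is an $\epsilon$-predictable distribution with $d=2$ such that, under every loss that is convex in the prediction, each linear predictor does no better than some constant predictor. Every online algorithm that receives a constant prediction has ratio at least $1+\sqrt{H\epsilon}/4$ on this distribution.
\end{lemma}
\begin{proof}
Let $\tau=\sqrt{H\epsilon}/2$ and $x=(1,U)$. With probability $1-\tau$, let $y=U=H-\tau$. Otherwise let $y=H$, and let $U=0$ with probability $\tau/H$ and $U=H$ with the remaining probability. The predictor $U$ has error at most $\tau^2/H\le\epsilon$. Since $\ex[U\mid y]=H-\tau$ for both labels, Jensen's inequality shows that $c_0+c_1U$ does no better than the constant $c_0+c_1(H-\tau)$. By Lemma~\ref{lem:facts}(i), a constant prediction gives a ratio of at least $1+\tau/2$.
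\end{proof}

We now turn to $\epsilon$-efficiency. Suppose that the data and the hypothesis class are both unlimited. At each $x$, a regression then returns a minimizer of its expected loss under the conditional law $P$ of $y$. The remaining question is whether this minimizer says enough about $P$.

\begin{definition}
A \emph{scheme with $k$ outputs} consists of a compact convex set $\mathcal K\subset\R^k$, a loss $\ell(u,y)$ on $\R^k\times[0,H]$, and a strategy $A(u)$ for each $u\in\mathcal K$. The loss is continuous in $u$, measurable in $y$, and bounded on $\mathcal K\times[0,H]$. The scheme is \emph{well-posed} if $\ell$ is convex in $u$, or if $\ex_P\,\ell(u,y)$ has a unique minimizer in $\mathcal K$ for every $P$. Its \emph{gap} is the supremum of $\comp(A(u),P)-\rho(P)$ over all $P$ on $[0,H]$ and all minimizers $u$ for $P$.
\end{definition}

Some condition such as well-posedness is needed, since the digits of one real number can encode an entire strategy.

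\begin{theorem}\label{thm:outputs}
Let $H\ge3$ and $k\ge1$.
\begin{enumerate}
\item[(a)] The least gap of a well-posed scheme with $k$ outputs is $\Theta(\min\{1,H/k\})$. The upper bound is attained by the squared loss.
\item[(b)] For every $\delta\in(0,1)$ there is a $C'(\delta)$ such that the following holds if $H\ge C'(\delta)k$. For every convex scheme with $k$ outputs, there are a distribution $P$ and a minimizer $u$ for $P$ with $\rho(P)\le1+\delta$ and $\comp(A(u),P)\ge e-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
For the upper bound, round $y$ up to one of $k$ grid points with mesh $h=H/k$. Use the squared distance to the indicator vector of that grid point, with $\mathcal K$ the simplex. The minimizer is the rounded distribution $P'$, and we play an optimal strategy for $P'$. By Lemma~\ref{lem:facts}(ii), its ratio is at most $e^{2h}\rho(P)$. Since $\rho(P)\le4$, the gap is $O(H/k)$ when $k\ge H$. When $k<H$, we use doubling.

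For the lower bound, we build a distribution with many optimal strategies, and then perturb it.

\emph{The base distribution.} Let $J=\lfloor H/\ln8\rfloor$ and $a_j=8^j$. We call $a_1,\ldots,a_J$ the \emph{anchors}. Define a measure $W$ on costs by its tail $T(b)=W((b,\infty))$. Set $T(b)=1$ for $b<1$, and $T(b)=0$ for $b\ge a_J$. On the \emph{block} $[a,8a)$, where $a=a_j$ and $0\le j<J$, set
\[
T(b)=\begin{cases}1/a & \text{if } a\le b<2a,\\ (8a-b)/(8a^2) & \text{if } 2a\le b\le4a,\\ 1/(2a) & \text{if } 4a<b<8a.\end{cases}
\]
Let $P_0$ give the cost $z$ the law $z\,W(dz)/Z$, where $Z=\int_0^\infty T(b)\,db=1+17J/4\le6J$. With $b_0=0$, the ratio of a strategy on $P_0$ is $\frac1Z\sum_ib_iT(b_{i-1})$.

We claim that the anchors form an optimal strategy. Take any deterministic strategy, and round its budgets down to the support of $W$, discarding repetitions and budgets below $2$. If an anchor $a$ lies strictly between consecutive budgets $b<b'$, then $b'\ge2a$ and $T(a)\le T(b)/4$. Inserting $a$ changes the sum by $aT(b)+b'T(a)-b'T(b)<0$. So we may assume that all anchors are present.

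Next, suppose that $b<b'<8a$ are consecutive budgets, where $a=a_j$ and $b'\in[2a,4a]$. Then $T(b)\le1/a$, and removing $b'$ changes the sum by
\[
8aT(b)-b'T(b)-8aT(b')=(8a-b')\big(T(b)-1/a\big)\le0 .
\]
This proves the claim. Equality holds if $b'$ is the only budget in $[2a,4a]$. Hence the anchors remain optimal if we add at most one budget from each interval $[2a_j,4a_j]$.

\emph{The perturbations.} Let $n=\lceil2k/J\rceil$. Split each interval $[2a,4a]$ into $n$ equal cells, for a total of $N=nJ\ge2k$ cells. For a cell $c$, let $\omega_c$ be the continuous function that vanishes outside $c$, has slope $1/(8a^2)$ on the first and last quarters of $c$, and has slope $-1/(8a^2)$ on the middle half. It has integral $0$ and extreme values $\pm1/(16an)$.

For $s\in[-1,1]^N$, the function $T_s=T+\sum_cs_c\omega_c$ is non-increasing and has integral $Z$. So it defines a distribution $P_s$ as above, and $P_s$ is affine in $s$. If $s_c=\pm1$, add to the anchors the point where $s_c\omega_c$ is least. This lowers the sum for $T_s$ by $8a/(16an)=1/(2n)$, and the savings from different blocks add up. If all but at most $k$ coordinates of $s$ are $\pm1$, then at least $J/2$ blocks contain such a cell. For such an $s$,
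\begin{equation}\label{eq:gain}
\rho(P_s)\le\rho(P_0)-\frac{J}{4nZ}\le\rho(P_0)-\frac1{24n}.
\end{equation}

\emph{Two perturbations with a common minimizer.} Identify a unit vector $v\in\R^{k+1}$ with a polynomial of degree at most $k$. Let $s(v)$ be the vector $(Cv(1),\ldots,Cv(N))$, with each entry clipped to $[-1,1]$. The polynomial has at most $k$ roots. So by compactness, we can choose $C$ so large that, for every $v$, all but at most $k$ entries of $s(v)$ are $\pm1$. The map $v\mapsto s(v)$ is odd and continuous.

If minimizers are unique, then the minimizer for $P_{s(v)}$ is a continuous function of $v$ with values in $\R^k$. By the Borsuk--Ulam theorem, there is an $s=s(v)$ for which $P_s$ and $P_{-s}$ have the same minimizer $u$. If the loss is convex, apply this argument to $\ell+\lambda\|u\|^2$, and let $\lambda\to0$ along a subsequence on which $v$ and $u$ converge. The limit is again a common minimizer.

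The ratios of $A(u)$ on $P_s$ and $P_{-s}$ average to $\comp(A(u),P_0)\ge\rho(P_0)$. By \eqref{eq:gain}, the gap is at least $1/(24n)=\Omega(\min\{1,H/k\})$.
\end{proof}

\begin{proof}[Proof of (b)]
By Lemma~\ref{lem:facts}(iii), take a finitely supported $Y\in[0,L]$ with $\rho(Y)\ge e-\delta$. Let $L'=L+\ln(4/\delta)$ and $n=\lfloor H/L'\rfloor$. Let $P_0$ be the uniform mixture of the laws of $Y+jL'$ for $0\le j<n$, which we call blocks. Every strategy has ratio at least $e-\delta$ on each block, and hence on $P_0$.

Let $u$ be a minimizer for $P_0$. By convexity, there are subgradients $g_y$ of $\ell(\cdot,y)$ at $u$ such that $\ip{\ex_{P_0}g_y}{u'-u}\ge0$ for all $u'\in\mathcal K$. Consider the polytope of distributions $P$ on the support of $P_0$ that give each block mass $1/n$ and satisfy
\[
\ex_Pg_y=\ex_{P_0}g_y,\qquad \comp(A(u),P)=\comp(A(u),P_0).
\]
The point $u$ is a minimizer for each of them. There are $n+k+1$ equations, so a vertex $P$ has at most $n+k+1$ atoms. Thus all but at most $k+1$ of its blocks are single atoms.

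Use the cost of the largest atom in each block as a budget. The ratio is at most $1+\sum_{i\ge1}e^{L-iL'}\le1+\delta/2$ on the single atoms, and at most $2e^L$ elsewhere. So $\rho(P)\le1+\delta/2+2e^L(k+1)/n$. This is at most $1+\delta$ if $C'(\delta)$ is large enough.
\end{proof}

\section{Conclusion, Limitations, and Future Work}

We studied how much of the regression approach to \OS survives when the regression must be trained efficiently. For linear predictors, the excess competitive ratio is $O(\Delta)$ with an SEM routine, and it can be $\Omega(\sqrt{H\Delta})$ under any convex loss on the prediction. Fitting a variance along with the prediction gives $O((H\Delta)^{2/3})$ in polynomial time.

Our matching lower bounds cover learners of constant width and, under an average-case hypothesis, learners with linearly many samples. They do not cover a learner that has both unbounded width and a larger polynomial number of samples. We do not know whether such a learner can beat the exponent $2/3$. Our algorithm also relies on linearity in a known feature map. It would be interesting to know which other hypothesis classes allow a variance to be fitted efficiently.

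\end{document}
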